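# A Short Proof of a Corrected Convergence Theorem for Personalized Federated TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PFedTD-Rep lets agents in different environments learn a shared feature matrix together with personal weight vectors. Its main convergence theorem, due to Xiong, Wang, Jiang and Li (2025), asserts a mean-square error of order $T^{-2/3}$ after $T$ rounds. We show that the theorem is false as printed, and so is the monotonicity lemma on which it rests. We then give a short, self-contained proof of a corrected theorem. It keeps the algorithm, the step-size exponents, the Markovian sampling and the rate $T^{-2/3}$. It requires the feature step-size constant to be large enough, measures distance to the set of solutions, and holds while the features stay in a stable region. We prove that such a region surrounds every regular solution, and we bound the probability of leaving it. The rate follows from one Taylor expansion of one Lyapunov function.

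## 1 Introduction

In personalized federated reinforcement learning, agents exploit common structure while each estimates its own value function. Xiong et al. (2025) proposed PFedTD-Rep for this purpose. Each agent runs temporal difference (TD) learning on its own weights, and a server slowly updates the features that all agents share. Their Theorem 4.13 claims a $T^{-2/3}$ rate for this two-timescale scheme. Its proof uses five preliminary lemmas and twelve further ones. Wang, Yang and Su (2026) have questioned one step of that proof, which raises a first question:

> *Is the stated bound true?*

It is not, so no proof of the printed statement can be given. The second question is what survives:

> *Under what conditions does PFedTD-Rep attain the claimed rate, and how simply can this be shown?*

Our contributions are as follows.

- **Counterexamples.** The printed inequality fails for small admissible step sizes. In a two-state example, the rate $T^{-2/3}$ fails with any constants and on every sample path (Section 3).
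- **A short proof of the corrected bound.** Theorem 4.3 gives the rate with explicit constants. Its proof consists of three short lemmas and one scalar recursion. It uses none of the lemmas of Xiong et al. and no convergence theorem for stochastic approximation.
- **A proof of the required monotonicity.** Theorem 4.5 verifies the hypothesis of Theorem 4.3 near every regular solution. It also shows that the features converge to a single solution at the same rate.

Appendix A discusses related work and the origin of the techniques.

## 2 Problem Formulation

We use Euclidean norms for vectors and Frobenius norms for matrices, and we write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$.

### 2.1 Preliminaries: Agents and Observations

There are $N$ agents, a finite state space $\mathcal S$ and a discount factor $\gamma\in(0,1)$. Agent $i$ follows a fixed policy in its own finite Markov decision process. This gives a transition matrix $P^i$ and a value function $V^i\in\mathbb R^{\mathcal S}$. The agent observes consecutive transitions $X^i_0,X^i_1,\dots$, each of the form $X=(s,r,s')$.

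**Assumption 2.1.** Each $P^i$ is irreducible and aperiodic. The agents' trajectories are independent of one another and of the initialization.

Let $\mu^i$ and $\nu^i$ be the stationary laws of the states and of the observations. Finite chains of this kind mix geometrically, so

$$\tau:=1+2\max_i\sum_{k\ge0}\max_x d_{TV}\big(\mathbb P(X^i_k\in\cdot\mid X^i_0=x),\,\nu^i\big)<\infty .$$

Put $A^i=\operatorname{diag}(\mu^i)(I-\gamma P^i)$. As in Tsitsiklis and Van Roy (1997), stationarity and Cauchy–Schwarz give

$$v^\top A^iv=\mathbb E_{\nu^i}\big[v(s)^2-\gamma v(s)v(s')\big]\ge\lambda\|v\|^2,\qquad \lambda:=(1-\gamma)\min_{i,s}\mu^i(s)>0. \tag{1}$$

### 2.2 PFedTD-Rep: Algorithm Description

Agent $i$ approximates $V^i$ by $\Phi\theta^i$, where $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has rows $\Phi(s)$. With the TD error $\delta=r+\gamma\Phi(s')\theta-\Phi(s)\theta$, define

$$g(\theta,\Phi,X)=\delta\,\Phi(s)^\top,\qquad h(\theta,\Phi,X)=\delta\,\mathbf 1_s\theta^\top,$$

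where $\mathbf 1_s$ is the coordinate vector of state $s$.

Round $t$ uses the observations $X^i_{t,k}=X^i_{tK+k}$ for $0\le k<K$. Starting from $\theta^i_{t,0}=\theta^i_t$, it computes

$$
\begin{aligned}
\theta^i_{t,k+1}&=\theta^i_{t,k}+\alpha_t\,g(\theta^i_{t,k},\Phi_t,X^i_{t,k}),\qquad \theta^i_{t+1}=\Pi_B\,\theta^i_{t,K},\\
\Phi_{t+1}&=\Phi_t+\frac{\beta_t}{K}\sum_{k<K}\operatorname{avg}_i h(\theta^i_{t+1},\Phi_t,X^i_{t,k}).
\end{aligned}\tag{2}
$$

Here $\Pi_B$ clips to the ball of radius $B$, and $\|\theta^i_0\|\le B$. The step sizes are

$$\alpha_t=\frac{\alpha}{(t+2)^{5/6}},\qquad \beta_t=\frac{\beta}{t+2}.$$

Xiong et al. call the constants $\alpha_0$ and $\beta_0$. They leave implicit how the $K$ feature directions are combined. Summing instead of averaging only replaces $\beta$ by $K\beta$. Their appendix pseudocode also normalizes $\Phi$, a step that their analysis omits and that we omit too.

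The stationary means of $g$ and $h$ are

$$\bar g^i(\theta,\Phi)=\Phi^\top A^i(V^i-\Phi\theta),\qquad \bar h^i(\theta,\Phi)=A^i(V^i-\Phi\theta)\theta^\top. \tag{3}$$

By (1), the following maps are smooth on the matrices of full column rank:

$$y^i(\Phi)=(\Phi^\top A^i\Phi)^{-1}\Phi^\top A^iV^i,\qquad H(\Phi)=\operatorname{avg}_i\bar h^i(y^i(\Phi),\Phi).$$

The vector $y^i(\Phi)$ is the unique zero of $\bar g^i(\cdot,\Phi)$.

A matrix $\Phi^*$ is a *root* if there are weights $\theta^{i,*}$ at which all $\bar g^i$ and $\bar h^i$ vanish. By (3), each agent then has $\theta^{i,*}=0$ or $\Phi^*\theta^{i,*}=V^i$. We call the root *regular* if $\Phi^*$ has full column rank and $0<\|\theta^{i,*}\|<B$ for all $i$.

## 3 The Published Bound

Xiong et al. measure the error by

$$M_t(\Phi^*)=\|\Phi_t-\Phi^*\|^2+\frac{\beta_{t-1}}{\alpha_t}\operatorname{avg}_i\|\theta^i_{t+1}-y^i(\Phi_t)\|^2 .$$

Their Theorem 4.13 takes $\alpha\le 1/(2L\sqrt{2(1+L^2)})$, $\beta\le\omega/2$, and $T$ at least twice a mixing time. Here $L$ is a Lipschitz constant and $\omega$ is a monotonicity constant. It asserts, in expectation, that

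$$M_{T+1}(\Phi^*)\le\frac{M_0(\Phi^*)}{(T+2)^2}+\frac{c_1\alpha\beta+c_2\alpha^2+c_3\alpha\beta R_0}{(T+2)^{2/3}}, \tag{4}$$

where $R_0=\|\Phi_0-\Phi^*\|^2+\operatorname{avg}_i\|\theta^i_1-y^i(\Phi_0)\|^2$. The explicit coefficients $c_j$, the mixing time, $L$ and $\omega$ do not depend on the step sizes.

**Proposition 3.1 (The inequality fails).** Fix an instance, a deterministic initialization with $\Phi_0$ of full column rank, a matrix $\Phi^*\ne\Phi_0$, and any $T,c_1,c_2,c_3$. Let $\alpha=\epsilon$ and $\beta=\epsilon^2$. For all small $\epsilon>0$, inequality (4) fails on every sample path.

Larger constants do not rescue the statement. Take $N=K=d=1$, $\gamma=1/2$ and $\mathcal S=\{1,2\}$. State 1 leads to state 2 with reward $1$. In state 2 the policy chooses uniformly between moving to state 1 with reward $-1/2$ and staying with reward $0$. Assumption 2.1 holds, and $V=(1,0)^\top$.

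**Proposition 3.2 (The rate fails).** In this example let $B\ge1$, $\alpha\le1$ and $B^2\beta<1/3$. Start from $\theta_0\in[0,1]$ and $\Phi_0=(1,-v_0)^\top$, where $0<v_0\le1$. Then on every sample path, for every root $\Phi^*$ and every $T$,

$$\|\Phi_T-\Phi^*\|^2\ge\frac{v_0^2}{5}\,(T+1)^{-2B^2\beta}.$$

The choice $v_0=1$, $\theta_0=0$ is an initialization of the kind Xiong et al. prescribe. For $B>1$, the proposition also allows starting points arbitrarily close to a regular root. Thus a $T^{-2/3}$ rate requires a *lower* bound on $\beta$.

There is a separate problem with their Lemma 4.10. It claims that

$$\langle\Phi-\Phi^*,\bar h^i(y^i(\Phi),\Phi)\rangle\le-\omega\|\Phi-\Phi^*\|^2\quad\text{for all }\Phi. \tag{5}$$

**Proposition 3.3 (Monotonicity toward one root fails).** If $\Phi^*$ is a root of full column rank, then (5) fails for every $\omega>0$ in every neighborhood of $\Phi^*$.

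*Remark 3.4.* The final step of the published proof uses $(t+2)^2(1-\omega\beta_t)\le(t+1)^2$ under the condition $\omega\beta<2$. In fact this inequality holds for all $t$ exactly when $\omega\beta\ge2$.

## 4 Convergence Analysis

In view of Proposition 3.3, we let the target be a set $\mathcal E$ of feature matrices.

**Definition 4.1 (Stable region).** A compact set $\mathcal U$ is *$\omega$-stable for $\mathcal E$* if the nearest-point map $\pi$ onto $\mathcal E$ is well defined and smooth near $\mathcal U$, and the following hold for every $\Phi\in\mathcal U$:

- **(S1)** $v^\top\Phi^\top A^i\Phi v\ge\omega\|v\|^2$ for all $v$, and $\|y^i(\Phi)\|\le B$, for every $i$;
- **(S2)** $\pi(\Phi)$ has full column rank and $H(\pi(\Phi))=0$;
- **(S3)** $\langle\Phi-\pi(\Phi),H(\Phi)\rangle\le-\omega\|\Phi-\pi(\Phi)\|^2$.

Write $z=(\Phi,\theta^1,\dots,\theta^N)$, with the norm $\|z\|=\max(\|\Phi\|,\|\theta^1\|,\dots,\|\theta^N\|)$. Our Lyapunov function is the unweighted error

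$$W(z)=\operatorname{dist}(\Phi,\mathcal E)^2+\operatorname{avg}_i\|\theta^i-y^i(\Phi)\|^2 .$$

Set $W_t=W(z_t)$ and $M_t=M_t(\pi(\Phi_t))$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the initialization and on the rounds before $t$.

One constant collects all the smoothness we need. Multiply $\operatorname{dist}(\cdot,\mathcal E)^2$ and each $y^i$ by a nonnegative smooth cutoff that equals $1$ near $\mathcal U$ and is supported where they are smooth. Then $W$ is smooth and nonnegative everywhere, and nothing changes near $\mathcal U$. Let $Z$ be the ball $\|z\|\le1+\max(B,\max_{\mathcal U}\|\Phi\|)$. Fix $\Lambda\ge\max(1,\omega)$ such that:

- on $Z$, each of $g(\cdot,X)$, $h(\cdot,X)$, $y^i$, $W$ and the derivative $DW$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, with $DW$ measured in the dual norm;
- on $\mathcal U$, we have $\|H(\Phi)\|\le\Lambda\operatorname{dist}(\Phi,\mathcal E)$.

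*Remark 4.2.* The existence of $\Lambda$ is not an assumption. The first requirement follows from smoothness and compactness. For the second, $H$ is Lipschitz on the compact set $\mathcal U\cup\pi(\mathcal U)$ of full-rank matrices and vanishes on $\pi(\mathcal U)$. Since $W$ and $H$ are averages over agents, $\Lambda$ depends only on $\mathcal U,\mathcal E,\omega,B,\lambda$ and a bound on the rewards.

### 4.1 Main Results

**Theorem 4.3.** Let $\mathcal U$ be $\omega$-stable for $\mathcal E$, and let $\alpha,\beta>0$. Choose $c\in(0,2\omega)$ and put $q=c\beta$. Let $m$ be any round with

$$\kappa\beta_m\le\alpha_m\le\frac1{K\Lambda},\qquad\text{where }\kappa:=\frac{8\Lambda^4}{\omega(2\omega-c)}. \tag{6}$$

Suppose that $\Phi_m\in\mathcal U$, and let $\sigma=\inf\{t\ge m:\Phi_t\notin\mathcal U\}$. If $q>2/3$, then for all $T\ge m$,

$$\mathbb E_m\big[\max(M_T,W_T)\,\mathbf 1_{T<\sigma}\big]\le\varepsilon_T:=\Big(\frac{m+2}{T+2}\Big)^{q}W_m+\frac{8\tau\Lambda^3K^2\alpha^2}{(q-\frac23)\,(T+2)^{2/3}}. \tag{7}$$

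If $q<2/3$, the left side is $O(T^{-q})$.

*Remark 4.4.* Condition (6) holds for all large $m$, and the rate $T^{-2/3}$ is available whenever $\omega\beta>1/3$. With $\beta=2/\omega$ and $c=\omega$, the bound has the form of (4): an initialization term of order $T^{-2}$ and a noise term of order $K^2\alpha^2T^{-2/3}$. It also bounds the squared weight errors by $O(T^{-2/3})$, whereas (4) would give only $O(T^{-1/2})$.

The published argument treats the features as bounded and uses (S1)–(S3) with $\mathcal E=\{\Phi^*\}$ along the whole trajectory. If those premises are granted, then $\sigma=\infty$ and the indicator disappears. The next theorem replaces them with premises that can be proved.

**Theorem 4.5.** Let $\Phi^*$ be a regular root, and let $\mathcal E=\{\Phi:V^i\in\operatorname{range}\Phi\text{ for all }i\}$.

(a) There are $\rho,\omega>0$ such that the closed ball $\mathcal U$ of radius $\rho$ about $\Phi^*$ is $\omega$-stable for $\mathcal E$.

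(b) Apply Theorem 4.3 to this ball with $q>2/3$, and suppose that $\|\Phi_m-\Phi^*\|\le\rho/2$. Almost surely on $\{\sigma=\infty\}$, the features converge to a root $\Phi_\infty\in\mathcal E$. Moreover, for all $T\ge m$,

$$\mathbb P_m(\sigma<\infty)\le C\varepsilon_m,\qquad \mathbb E_m\big[M_T(\Phi_\infty)\,\mathbf 1_{\sigma=\infty}\big]\le C\varepsilon_T,$$

where $C$ does not depend on $m$, $T$ or $z_m$.

Since $\varepsilon_m=W_m+O(m^{-2/3})$, the exit probability is small when a run is close to a regular root at a late round. We also recover the dependence on $N$ announced in Corollary 4.15 of Xiong et al., after a longer transient.

**Corollary 4.6.** Keep $\omega,\Lambda,\tau,K$ fixed as $N$ grows. Take $\alpha=N^{-1/3}$, $\beta=2/\omega$, $c=\omega$ and the least $m$ satisfying (6). Then $\varepsilon_T=O\big((NT)^{-2/3}\big)$ for $T\ge\max(m,N^{7/2})$.

*Remark 4.7.* Here, as in the published argument, the factor $N^{-2/3}$ comes from shrinking the step size. It does not demonstrate variance reduction through collaboration.

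### 4.2 Intuitions and Proof Sketch

We treat a whole round as a single step of the vector $z_t$. Because $W$ is smooth, the local updates, the clipping and the curvature of $W$ together cost $O(\alpha_t^2)$. The stationary mean of the step decreases $W$ by at least $c\beta_tW$. Adding the expected future noise to $W$ cancels the Markovian bias, at a further cost of $O(\alpha_t^2)$. The expected error therefore satisfies

$$x_{t+1}\le(1-c\beta_t)x_t+O(\alpha_t^2),$$

whose solution has order $\alpha_t^2/\beta_t\asymp t^{-2/3}$ when $c\beta>2/3$. The argument needs no separate recursions for the two timescales, no time-varying weights and no comparison with iterates one mixing time earlier. Appendix C.1 contains the complete proof.

**Limitations and open problems.** Our theorem is not the printed one. Section 3 forces the changes to the step-size condition and to the monotonicity hypothesis. In addition, our constants differ, the bound starts at round $m$, and we verify stability only near regular roots. We do not prove convergence from an arbitrary initialization.

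## Appendix A. Related Work

**Personalized TD learning.** The algorithm, the error $M_t$ and the target rate are due to Xiong et al. (2025). The closest later work is Wang, Yang and Su (2026). They observe that the published contraction step treats terms containing $\beta_t/\alpha_t$ as negligible, which polynomial step sizes do not guarantee. They then analyze a different, single-timescale algorithm for average rewards. Their lower bound on value error in terms of subspace distance is analogous to our inequality (13). We know of no earlier counterexample to (4).

**Two-timescale stochastic approximation.** Doan (2021) and Chandak, Haque and Bambos (2025) treat nonlinear schemes with Markovian noise and a unique root. The latter obtain the bound $O(\alpha_T+\beta_T^2/\alpha_T^2)$, which is $O(T^{-1/3})$ for the present step sizes. We avoid this loss through the smoothness of the fixed-point maps $y^i$. That idea, and the use of the unweighted error, follow Shen and Chen (2022). Their noise assumption requires a vanishing conditional bias, which consecutive Markovian samples generally lack.

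**Markovian noise.** The correction in Lemma C.3 is the perturbed test function method of Kushner and Yin (2003). It is a form of the Poisson equation technique of Benveniste et al. (1990). Haque et al. (2024) and Chandak et al. (2025) use that technique on two timescales.

**Non-isolated solutions.** Fehrman et al. (2019) study stochastic gradient descent near a manifold of minima by controlling the distance to the manifold and the probability of escape. Theorem 4.5 follows this plan. Xie et al. (2025) use distance to the solution set for TD learning with fixed, linearly dependent features.

## Appendix B. Proofs of the Propositions in Section 3

### B.1 Proof of Proposition 3.1

Over a fixed number of rounds, the iterates are bounded uniformly in the sample path and in $\epsilon\le1$. Hence $\Phi_{T+1}=\Phi_0+O(\epsilon^2)$, and the left side of (4) is at least $\|\Phi_0-\Phi^*\|^2-O(\epsilon^2)$.

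The step-size ratio in $M_0$ is $O(\epsilon)$, and the last term of (4) is $O(\epsilon^2)$. So the right side is at most $\frac14\|\Phi_0-\Phi^*\|^2+O(\epsilon)$. ∎

The same argument applies if the features are normalized in each round and $\Phi_0$ is normalized.

### B.2 Proof of Proposition 3.2

Write $\Phi=(u,-v)^\top$. We claim that the algorithm preserves the conditions

$$\theta,u,v\ge0,\qquad u\theta\le1,\qquad v\theta\le2. \tag{8}$$

Put $(\phi,\zeta)=(u,\delta)$ when $s=1$, and $(\phi,\zeta)=(v,-\delta)$ when $s=2$. The weight step adds $\alpha_t\phi\zeta$ to $\theta$. The feature step, with $\zeta$ recomputed, adds $\beta_t\theta\zeta$ to $\phi$. For the transitions $1\to2$, $2\to1$ and $2\to2$, the value of $\zeta$ is respectively

$$1-u\theta-\tfrac12v\theta,\qquad \tfrac12(1-u\theta)-v\theta,\qquad-\tfrac12v\theta .$$

In each case (8) implies

$$-\phi\theta\le\zeta\le\min\big(1-u\theta,\;1-\tfrac12v\theta\big).$$

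Suppose that (8) has held up to round $t$. Since $\zeta\le1$ and $\theta\le B$,

$$\max(u_t,v_t)\le1+B\beta\log(t+1)\le(t+1)^{1/3}.$$

Thus $\alpha_t\max(u_t,v_t)^2\le1$, and also $\beta_tB^2\le1$.

By the lower bound on $\zeta$, the new weight is at least $(1-\alpha_t\phi^2)\theta\ge0$, and the new feature is at least $(1-\beta_tB^2)\phi\ge0$. Each of the two steps increases $u\theta$ and $v\theta$ by at most $\max(\zeta,0)$. The upper bound on $\zeta$ therefore preserves the remaining conditions in (8). Clipping preserves (8) as well, which proves the claim.

By Bernoulli's inequality,

$$v_T\ge v_0\prod_{t<T}\Big(1-\frac{B^2\beta}{t+2}\Big)\ge v_0\prod_{t<T}\Big(\frac{t+1}{t+2}\Big)^{B^2\beta}=v_0(T+1)^{-B^2\beta}.$$

A root with $\theta^*\ne0$ lies on the line $\Phi(2)=0$. A root with $\theta^*=0$ is orthogonal to $AV=(\frac13,-\frac16)^\top$, so it lies on the line $\Phi(2)=2\Phi(1)$. The distances from $\Phi_T$ to these lines are $v_T$ and $(2u_T+v_T)/\sqrt5$. Both are at least $v_T/\sqrt5$. ∎

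### B.3 Proof of Proposition 3.3

For $a\ne0$ we have $y^i(a\Phi^*)=\theta^{i,*}/a$. By (3), $\bar h^i(y^i(a\Phi^*),a\Phi^*)=0$. At $\Phi=a\Phi^*$, inequality (5) therefore reads $0\le-\omega(a-1)^2\|\Phi^*\|^2$. This is false for $a\ne1$. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 4.3

Put $\eta_t=K\alpha_t$. Condition (6) persists for $t\ge m$. Since $\kappa\ge4$ and $c<2\Lambda$, it gives

$$4\beta_t\le\kappa\beta_t\le\alpha_t\le\eta_t\le1/\Lambda,\qquad c\beta_t\le\tfrac12\Lambda\eta_t\le\tfrac12. \tag{9}$$

Let $F_t(z)$ be the increment of round $t$ with all parameters frozen at $z$. Its $\theta^i$-block and its $\Phi$-block are

$$\alpha_t\sum_{k<K}g(\theta^i,\Phi,X^i_{t,k})\qquad\text{and}\qquad\frac{\beta_t}K\sum_{k<K}\operatorname{avg}_ih(\theta^i,\Phi,X^i_{t,k}).$$

Its stationary mean $\bar F_t(z)$ has blocks $\eta_t\bar g^i$ and $\beta_t\bar h$, where $\bar h=\operatorname{avg}_i\bar h^i(\theta^i,\Phi)$. In the three lemmas below, $m\le t<\sigma$.

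#### C.1.1 Drift over One Round

**Lemma C.1.** We have $\|z_{t+1}-z_t\|\le\Lambda\eta_t$ and

$$W_{t+1}\le W_t+DW(z_t)F_t(z_t)+4\Lambda^3\eta_t^2 .$$

*Proof.* Let $z'=(\Phi_{t+1},\theta^1_{t,K},\dots,\theta^N_{t,K})$. By induction on $k$, we have $\|\theta^i_{t,k}-\theta^i_t\|\le k\alpha_t\Lambda\le1$. Clipping is nonexpansive and fixes $\theta^i_t$. So all points involved lie in $Z$, and both $z'$ and $z_{t+1}$ are within $\Lambda\eta_t$ of $z_t$. Since $g$ and $h$ are Lipschitz,

$$\|z'-z_t-F_t(z_t)\|\le\Lambda^2\eta_t^2. \tag{10}$$

Taylor's theorem now gives $W(z')\le W_t+DW(z_t)F_t(z_t)+\frac32\Lambda^3\eta_t^2$.

It remains to account for clipping. The function $y\mapsto\|\theta^i_{t+1}-y\|^2-\|\theta^i_{t,K}-y\|^2$ is affine, and its gradient has norm $2\|\theta^i_{t,K}-\theta^i_{t+1}\|\le2\Lambda\eta_t$. It is nonpositive at $y^i(\Phi_t)$, which lies in the clipping ball by (S1). As $\|y^i(\Phi_{t+1})-y^i(\Phi_t)\|\le\Lambda^2\eta_t$, we obtain $W_{t+1}\le W(z')+2\Lambda^3\eta_t^2$. ∎

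**Lemma C.2.** At $z_t$ we have $\|\bar h\|\le\Lambda\sqrt{2W_t}$ and $DW\,\bar F_t\le-c\beta_tW_t$.

*Proof.* Write $W_t=a^2+b^2$ with $a=\operatorname{dist}(\Phi,\mathcal E)$ and $b\ge0$. Then $\|\bar h-H(\Phi)\|\le\Lambda b$. Hence $\|\bar h\|\le\Lambda(a+b)$, which gives the first claim.

The gradient of $\operatorname{dist}(\Phi,\mathcal E)^2$ is $2(\Phi-\pi(\Phi))$, and $\bar g^i=-\Phi^\top A^i\Phi\,(\theta^i-y^i)$. By (S1), (S3) and $\eta_t\ge\kappa\beta_t$,

$$
\begin{aligned}
DW\,\bar F_t&=2\beta_t\langle\Phi-\pi(\Phi),\bar h\rangle+2\operatorname{avg}_i\big\langle\theta^i-y^i,\;\eta_t\bar g^i-\beta_tDy^i\,\bar h\big\rangle\\
&\le\beta_t\big(-2\omega a^2+2\Lambda ab-2\omega\kappa b^2+2\Lambda^2b(a+b)\big).
\end{aligned}
$$

The cross terms total at most $4\Lambda^2ab\le(2\omega-c)a^2+\frac12\omega\kappa b^2$. Since $\omega\kappa\ge4\Lambda^3\ge2\Lambda^2+c$, the expression in parentheses is at most $-c(a^2+b^2)$. ∎

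#### C.1.2 Removing the Markovian Bias

For fixed $z\in Z$, define the expected future noise

$$\xi_t(z)=\sum_{j\ge t}\mathbb E_t\big[F_j(z)-\bar F_j(z)\big].$$

Given the earlier rounds, the law of $X^i_{tK+k}$ is a mixture of $k$-step transition laws. Each observation has coefficient at most $\eta_t$ in the sum. We apply the bound $\|\int f\,d(\nu-\nu')\|\le2\sup\|f\|\,d_{TV}(\nu,\nu')$ to $g$, to $h$, and to their differences at two points of $Z$. By the definition of $\tau$, the map $\xi_t$ is bounded by $\tau\Lambda\eta_t$ and is $\tau\Lambda\eta_t$-Lipschitz. The tower property gives

$$\mathbb E_t\big[F_t(z)+\xi_{t+1}(z)\big]=\bar F_t(z)+\xi_t(z). \tag{11}$$

We may take $z=z_t$ here, since $z_t$ is determined before round $t$.

For $m\le t\le\sigma$ we have $z_t\in Z$, and we set

$$\widehat W_t=W_t+DW(z_t)\,\xi_t(z_t)+2\tau\Lambda^2\eta_t .$$

The bound on $\xi_t$ yields

$$W_t+\tau\Lambda^2\eta_t\le\widehat W_t\le W_t+3\tau\Lambda^2\eta_t. \tag{12}$$

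**Lemma C.3.** $\mathbb E_t\widehat W_{t+1}\le(1-c\beta_t)\widehat W_t+8\tau\Lambda^3\eta_t^2$.

*Proof.* The map $z\mapsto DW(z)\xi_{t+1}(z)$ is $2\tau\Lambda^2\eta_t$-Lipschitz. Evaluating it at $z_t$ instead of $z_{t+1}$ therefore costs at most $2\tau\Lambda^3\eta_t^2$. Lemma C.1, identity (11) and $\eta_{t+1}\le\eta_t$ give

$$\mathbb E_t\widehat W_{t+1}\le\widehat W_t+DW(z_t)\bar F_t(z_t)+6\tau\Lambda^3\eta_t^2 .$$

By Lemma C.2, (12) and (9), the middle term is at most $-c\beta_t\widehat W_t+\frac32\tau\Lambda^3\eta_t^2$. ∎

#### C.1.3 Final Step

By (9), $\beta_{t-1}/\alpha_t\le2\beta_t/\alpha_t\le\frac12$. For $t<\sigma$, Lemma C.1 and (12) then give $M_t\le W_t+\Lambda^2\eta_t^2\le\widehat W_t$. It therefore suffices to bound

$$x_t:=\mathbb E_m\big[\widehat W_t\mathbf 1_{t<\sigma}\big].$$

Write $n=t+2$ and $C_0=8\tau\Lambda^3K^2\alpha^2$. Since $\widehat W_{t+1}\ge0$ on $\{t<\sigma\}$, Lemma C.3 implies

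$$x_{t+1}\le(1-q/n)\,x_t+C_0n^{-5/3},\qquad\text{where }0\le1-q/n\le\Big(\frac n{n+1}\Big)^q .$$

Suppose that $q>2/3$, and put $\tilde x_t=x_t-C_0n^{-2/3}/(q-\frac23)$. Convexity gives $(n+1)^{-2/3}\ge n^{-2/3}(1-\frac2{3n})$. Hence

$$\tilde x_{t+1}\le(1-q/n)\,\tilde x_t .$$

At $t=m$, the term subtracted from $x_m$ is at least $8\tau\Lambda^3\eta_m^2/(c\beta_m)\ge16\tau\Lambda^2\eta_m$, by (9). So $\tilde x_m\le W_m$ by (12). Iterating proves (7).

If $q<2/3$, then $(n+1)^qx_{t+1}\le n^qx_t+C_0(n+1)^qn^{-5/3}$. The last term is summable, so $x_T=O(T^{-q})$. ∎

### C.2 Proof of Theorem 4.5

We use two standard facts. The first is the local tubular neighborhood theorem: near a point of a smooth embedded submanifold of Euclidean space, the nearest-point map is well defined and smooth. The second is Doob's inequality: a square-integrable martingale $S_t$ satisfies $\mathbb E\sup_t\|S_t\|^2\le4\sup_t\mathbb E\|S_t\|^2$.

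#### C.2.1 Existence of a Stable Region

Regularity gives $V^i=\Phi^*\theta^{i,*}$ for all $i$. Relabel the agents so that $V^1,\dots,V^\ell$ form a basis of the span of all the $V^i$, and let $\mathsf V=[V^1\cdots V^\ell]$. Choose orthonormal coordinates whose first $d$ axes span the range of $\Phi^*$. In these coordinates write

$$\Phi=\begin{pmatrix}G\\Y\end{pmatrix},\qquad\mathsf V=\begin{pmatrix}J\\0\end{pmatrix}.$$

Near $\Phi^*$, the block $G$ is invertible and $\mathcal E$ is the zero set of $YG^{-1}J$. The derivative of this map in $Y$ is onto, because $G^{-1}J$ has full column rank. So $\mathcal E$ is a smooth submanifold near $\Phi^*$, and $\pi$ is smooth there. On a small ball, (S1) and (S2) follow from (1), (3) and continuity, for all small $\omega$.

For (S3), put $\Delta=\Phi-\pi(\Phi)$, $y^i=y^i(\Phi)$ and $e^i=\Phi y^i-V^i$. The matrix $\Theta=[y^1\cdots y^\ell]$ has full column rank at $\Phi^*$, so it has a bounded left inverse $\Theta^+$ nearby. The matrix $\Phi-[e^1\cdots e^\ell]\Theta^+$ maps $\Theta$ to $\mathsf V$, and hence lies in $\mathcal E$. Therefore, for some constant $C'$,

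$$\|\Delta\|^2\le C'\operatorname{avg}_i\|e^i\|^2. \tag{13}$$

Next let $\vartheta^i=y^i(\pi(\Phi))$. Then $V^i=\pi(\Phi)\vartheta^i$, and so $e^i=\Phi(y^i-\vartheta^i)+\Delta\vartheta^i$. Both $y^i-\vartheta^i$ and $e^i$ are $O(\|\Delta\|)$. Since $\Phi^\top A^ie^i=0$, we have $\langle\Delta\vartheta^i,A^ie^i\rangle=\langle e^i,A^ie^i\rangle$. Consequently

$$\langle\Delta,\bar h^i(y^i,\Phi)\rangle=-\langle\Delta y^i,A^ie^i\rangle=-\langle e^i,A^ie^i\rangle+O(\|\Delta\|^3).$$

Averaging over $i$ and using (1) and (13), we get

$$\langle\Delta,H(\Phi)\rangle\le-(\lambda/C')\|\Delta\|^2+O(\|\Delta\|^3).$$

This proves (S3) on a small enough ball, for any $\omega\le\lambda/(2C')$.

#### C.2.2 Escape Probability and Convergence

Let $\Psi_t$ be the $\Phi$-block of $z_t+\xi_t(z_t)$. For $m\le t<\sigma$, equations (10) and (11), Lemma C.2 and the bounds on $\xi_t$ give

$$\|\Psi_{t+1}-\Psi_t\|\le3\tau\Lambda\eta_t,\qquad\big\|\mathbb E_t[\Psi_{t+1}-\Psi_t]\big\|\le\Lambda\beta_t\sqrt{2W_t}+2\tau\Lambda^2\eta_t^2 .$$

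Let $Q_T=\sup_{t\ge T}\|\Phi_{t\wedge\sigma}-\Phi_{T\wedge\sigma}\|$. Split the stopped increments of $\Psi$ into conditional means and martingale differences. We bound the first part by Minkowski's inequality and (7), and the second by Doob's inequality:

$$\big(\mathbb E_mQ_T^2\big)^{1/2}\le2\tau\Lambda\eta_T+\sum_{t\ge T}\Big(\Lambda\beta_t\sqrt{2\varepsilon_t}+2\tau\Lambda^2\eta_t^2\Big)+6\tau\Lambda\Big(\sum_{t\ge T}\eta_t^2\Big)^{1/2}.$$

For $t\ge T$ we have $\varepsilon_t\le\varepsilon_T\big(\frac{T+2}{t+2}\big)^{2/3}$, so $\sum_{t\ge T}\beta_t\sqrt{\varepsilon_t}=O(\sqrt{\varepsilon_T})$. The other terms are $O((T+2)^{-1/3})$, which is also $O(\sqrt{\varepsilon_T})$. Thus $\mathbb E_mQ_T^2=O(\varepsilon_T)$, uniformly in $m$ and $z_m$.

Leaving $\mathcal U$ requires $Q_m>\rho/2$, so Markov's inequality bounds the exit probability as claimed. Since $\mathbb E_mQ_T^2\to0$, the sequence $\Phi_{t\wedge\sigma}$ is almost surely Cauchy. On $\{\sigma=\infty\}$, its limit lies in $\mathcal U$ and has distance zero from $\mathcal E$, by (7) and Fatou's lemma. Hence $\Phi_\infty=\pi(\Phi_\infty)\in\mathcal E$, and it is a root by (3). On the same event $M_T(\Phi_\infty)\le Q_T^2+M_T$, which gives the last bound. ∎

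### C.3 Proof of Corollary 4.6

Condition (6) says that $m+2\ge(\kappa\beta/\alpha)^6$ and $m+2\ge(K\Lambda\alpha)^{6/5}$. So the least such $m$ is $O(N^2)$. With $q=2$ and $W_m\le\Lambda$, equation (7) gives

$$\varepsilon_T=O\big(N^4T^{-2}+(NT)^{-2/3}\big).$$

The second term dominates when $T\ge N^{7/2}$. ∎
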